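# Sharp convergence rates for space-time metamorphosis on extruded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the space-time finite element method of Bock and Cotter for image metamorphosis, with both image and velocity discretized, on quasi-uniform extruded simplicial meshes over a periodic domain of dimension at most three. For all square-integrable images, global discrete minimizers converge along subsequences to minimizing geodesics. For any two distinct nonconstant binary images of finite perimeter, projected onto elements of degree $k$, the error in the minimal energy is bounded above and below by multiples of $h^{k/(2k+1)}$. The cause is a boundary layer in time, which also prevents uniform convergence of the velocity. We find the exact worst-case rate for bounded images of each Besov smoothness $0<s<1$. For bounded images of bounded variation, blurring the data improves the error to $O(h^{k/(k+1)})$.

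**Keywords:** Shape analysis; Metamorphosis; Finite element method; Boundary layer.

## 1 Introduction

*Metamorphosis* [10, 12] measures the distance between a template image $I_0$ and a target $I_1$ by the cheapest combination of smooth transport and change of intensity that turns one into the other. Bock and Cotter [3] proposed computing it with finite elements on a fixed space-time mesh. They analysed the linear *inner problem*, which determines the image from a given velocity, and left open the convergence of the *outer problem*, in which the velocity is also unknown. They met two obstacles: their discrete velocities are nonconforming, and for a discontinuous image the energy error of their inner problem did not decrease under refinement. In this paper we show that, on extruded meshes, the full method converges nonetheless, and we determine how fast.

We need a little notation to describe the results. Let $\omega=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and $\Omega=[0,1]\times\omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$, add the subscript $0,\Omega$ for $L^2(\Omega)$, and write $\|\cdot\|_p$ for the norm of $L^p(\omega)$. Let $A=\mathrm{id}-\alpha^2\Delta$ and $V=H^m(\omega)^d$ with $m\ge3$ and $\|v\|_V^2=\langle A^mv,v\rangle$. With $D_u=\partial_t+u\cdot\nabla$, the problem is

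$$E=\min_{I(0)=I_0,\ I(1)=I_1}H(u,I),\qquad H(u,I)=\int_0^1\tfrac12\|u\|_V^2+\sigma^{-2}\|D_uI\|^2\,dt.\tag{1}$$

The discrete problem uses images of degree $k$ and piecewise affine velocities on a quasi-uniform extruded mesh of size $h$. Let $E_h$ be its minimum, with the data projected onto the mesh. Throughout, *geodesic* and *discrete geodesic* mean global minimizer. We prove the following.

* For all $I_0,I_1\in L^2(\omega)$ we have $E_h\to E$, and discrete geodesics converge strongly along subsequences (Theorem 1).
* For bounded images in $B^s_{2,\infty}$, $0<s<1$, the error is $O(h^{ks/(k+1-s)})$, and this exponent is optimal (Theorems 2 and 6).
* For **every** pair of distinct nonconstant binary images of finite perimeter, and all $\alpha,\sigma>0$,
$$c\,h^{k/(2k+1)}\le E_h-E\le C\,h^{k/(2k+1)}$$
for small $h$, and the velocities fail to converge uniformly in time (Theorem 5). Linear elements thus have order exactly $1/3$, and no degree reaches order $1/2$.
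* For bounded images of bounded variation, blurring the data at scale $h^{k/(k+1)}$ gives an error $O(h^{k/(k+1)})$ (Theorem 3).

The exponent has a simple explanation. An edge that has crossed the mesh for a time $\tau$ is smeared to a width $\varepsilon=(h^k\tau)^{1/(k+1)}$. Blurring a sharp edge this much in that time costs about $\varepsilon/\tau$, which is of order one when $\tau\approx h$. This is why the inner problem fails (Corollary 1). The outer problem can instead hold the edge still while blurring it, at an extra kinetic cost of about $\tau$. The two costs balance at $\tau=h^{k/(2k+1)}$. Section 2 turns this into upper bounds, Section 3 shows that no discrete path does better, and Section 4 lists what remains open.

The closest earlier work concerns semi-discretizations. Geodesics for (1) exist by Trouvé and Younes [12]. Berkels, Effland and Rumpf [2] proved $\Gamma$-convergence of a time discretization with space left continuous, and [8] extends this to manifold-valued images. Wirth [13] proved convergence of a spectral discretization of the geodesic equation on the diffeomorphism group, where no image is discretized. We know of no earlier convergence theorem for a fully discrete metamorphosis. Least-squares advection with discontinuous solutions and prescribed velocity is studied in [6]. The smearing width $h^{k/(k+1)}$ and the idea of smoothing rough data are familiar from difference methods [4, 9].

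## 2 Convergence of the Space-time Method

The following assumption is in force throughout, except that Theorem 3 changes item 3. For $f\in L^2(\omega)$ put

$$\mu_f(\varepsilon)=\varepsilon\|f\|+\sup_{|y|\le\varepsilon}\|f(\cdot+y)-f\|,\qquad \mu=\mu_{I_0}+\mu_{I_1}.$$

**Assumption 1.**

1. The integers $1\le d\le3$, $m\ge3$, $k\ge1$, the parameters $\alpha,\sigma>0$ and the images $I_0,I_1\in L^2(\omega)$ are fixed.
2. Time is divided into slabs $[nh,(n+1)h]$ with $1/h\in\mathbb N$. The torus carries conforming shape-regular simplicial meshes with all diameters comparable to $h$. We denote by $\mathcal P_h^k$ the continuous piecewise polynomials of degree $k$.
3. The discrete data $I_j^h\in\mathcal P_h^k$ satisfy $\|I_j^h-I_j\|\lesssim\mu(h)$ for $j=0,1$.

Constants in $\lesssim$ may depend on the quantities in Assumption 1 but not on $h$, which is taken sufficiently small. Item 3 holds for $I_j^h=P_hI_j$, where $P_h$ is the $L^2$ projection onto $\mathcal P_h^k$. We freely use inverse inequalities and the bound $\|f-P_hf\|+h\|\nabla(f-P_hf)\|\lesssim h^j|f|_{H^j}$ for $1\le j\le k+1$, see [5].

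Let $G_h$ consist of the continuous curves in $\mathcal P_h^k$ that have degree $k$ on each slab. Let $U_h$ consist of the continuous curves in $(\mathcal P_h^1)^d$ that are affine on each slab. Define $A_h$ on $(\mathcal P_h^1)^d$ by

$$\langle A_hv,w\rangle=a(v,w):=\langle v,w\rangle+\alpha^2\langle\nabla v,\nabla w\rangle,$$

and put $\|v\|_{V_h}^2=\langle A_h^mv,v\rangle$. The discrete problem is

$$E_h=\min_{\substack{(u_h,I_h)\in U_h\times G_h\\ I_h(j)=I_j^h,\ j=0,1}}\ \int_0^1\tfrac12\|u_h\|_{V_h}^2+\sigma^{-2}\|D_{u_h}I_h\|^2\,dt.\tag{2}$$

The minimum is attained, since the functional bounds $u_h$ and then, by integration along streamlines, $I_h$. For $k=1$ this is the method of [3] on an extruded mesh, with data as in item 3. The norm stated there has $m=3$, while the implementation by three Helmholtz solves with an $L^2$ control has $m=6$.

We record some facts about $\mu_f$. It is nondecreasing, tends to $0$ with $\varepsilon$, and satisfies $\mu_f(r\varepsilon)\le(1+r)\mu_f(\varepsilon)$. For $\varepsilon\le1$, mollification shows that it is equivalent to $\inf_g(\|f-g\|+\varepsilon\|g\|_{H^1})$. The condition $\mu_f(\varepsilon)\lesssim\varepsilon^s$ defines $B^s_{2,\infty}$, and it holds with $s=1/2$ for $f\in BV\cap L^\infty$.

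Let $F(x)$ be the mean of $|f(x+y)-f(x)|$ over $|y|\le2\varepsilon$. Then $\|F\|\lesssim\mu_f(\varepsilon)$. Comparison with the mean of $f$ over $B(x,\varepsilon)$ gives $|f(x)-f(x')|\lesssim F(x)+F(x')$ for $|x-x'|\le\varepsilon$. So for uniformly bi-Lipschitz homeomorphisms $\psi,\psi'$,

$$\|f\circ\psi-f\circ\psi'\|\lesssim\mu_f(\|\psi-\psi'\|_\infty).\tag{3}$$

Likewise, if $|\mathcal K(x,x')|\lesssim\varepsilon^{-d}\mathbf 1_{|x-x'|\le\varepsilon}$ and $\int\mathcal K(x,x')\,dx'=0$, then

$$\Big\|\int\mathcal K(\cdot,x')f(x')\,dx'\Big\|\lesssim\|F\|\lesssim\mu_f(\varepsilon).\tag{4}$$

### 2.1 Inner Problem

Since $V\subset W^{2,6}\subset C^{1,1/2}$, each $u\in L^2([0,1],V)$ has a flow $\varphi_t$ of $C^1$ diffeomorphisms, with bi-Lipschitz constants controlled by the norm of $u$ [14]. A *path* is a pair $(u,I)$ such that $t\mapsto I(t)\circ\varphi_t$ lies in $H^1([0,1],L^2)$. The derivative of this curve is $(D_uI)\circ\varphi_t$, and the minimum in (1) is over paths.

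Put $\Phi_t=\det\nabla\varphi_t$, $\gamma_t=\int_0^t\Phi_r^{-1}dr$ and $\lambda=(I_1\circ\varphi_1-I_0)/\gamma_1$. The analytical solution of the inner problem [3] and its source term $z[u]=D_uI[u]$ are given by

$$I[u](t)\circ\varphi_t=I_0+\gamma_t\lambda,\qquad z[u](t)\circ\varphi_t=\lambda/\Phi_t.\tag{5}$$

The reduced functional is

$$H_R(u)=H(u,I[u])=\int_0^1\tfrac12\|u\|_V^2\,dt+\sigma^{-2}\int_\omega\frac{|I_1\circ\varphi_1-I_0|^2}{\gamma_1}\,dx.\tag{6}$$

**Lemma 1 (Inner solution).** *Let $u$ range over a bounded subset of $L^2([0,1],V)$, and write $I=I[u]$, $z=z[u]$.*

1. *For every path $(u,J)$ and every $y\in L^2(\Omega)$,*
$$\|y\|_{0,\Omega}^2=\|z\|_{0,\Omega}^2+\|y-z\|_{0,\Omega}^2+2\langle z,y-D_uJ\rangle_{0,\Omega}+2b(z,J),\tag{7}$$
*where $b(z,J)=\langle z(1),J(1)-I_1\rangle-\langle z(0),J(0)-I_0\rangle$.*
2. *The linear map $(I_0,I_1)\mapsto(I(t),z(t))$ is uniformly bounded on $L^2$, $L^\infty$, $H^1$ and $BV\cap L^\infty$. Moreover $\mu_{I(t)}+\mu_{z(t)}\lesssim\mu$.*
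3. *If $u_n\rightharpoonup u$, then $I[u_n]\to I$ and $z[u_n]\to z$ in $C([0,1],L^2)$. Every minimizing sequence of $H_R$ has a subsequence converging strongly to the velocity of a geodesic.*

*Proof.* Changing variables by the flow gives

$$\langle z,D_uJ\rangle_{0,\Omega}=\int_0^1\langle\lambda,\partial_t(J\circ\varphi_t)\rangle\,dt=\langle z(1),J(1)\rangle-\langle z(0),J(0)\rangle.\tag{8}$$

By the case $J=I$, this equals $\|z\|_{0,\Omega}^2+b(z,J)$. Expanding $\|y-z\|^2_{0,\Omega}$ proves (7), and in particular $E=\inf H_R$.

The function $\log\Phi_t=\int_0^t(\operatorname{div}u)\circ\varphi_r\,dr$ is bounded in $W^{1,6}$, hence so are $1/\Phi_t$, $\gamma_t$ and $1/\gamma_1$. As $d\le3$, these are bounded multipliers on all four spaces. Composition with $\varphi_t^{\pm1}$ is also bounded on them. The estimate for $\mu$ follows from the $L^2$ and $H^1$ bounds.

Weak convergence of the velocities implies uniform convergence of the flows and their inverses [14]. The formula for $\log\Phi_t$ and the embedding $V\subset C^{1,1/2}$ then give pointwise convergence and equicontinuity of the Jacobians, so these converge uniformly. Now (3) and (5) give the first claim of item 3. Thus the last term of (6) is weakly continuous. Along a weakly convergent minimizing sequence the norms must therefore converge, so the convergence is strong. ∎

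### 2.2 Almost Minimizers

For discontinuous images $H_R$ need not be differentiable, so we vary image and velocity together. We write $e(t)=\frac12\|u\|_V^2+\sigma^{-2}\|D_uI\|^2$ for the energy density of a path.

**Lemma 2 (Variations).** *Let $w$ be a smooth vector field with flow $\psi_r$, and let $c_w=C\|w\|_{H^{m+1}}$ with a suitable $C$ depending only on $V$. Let $(u,I)$ be a path, and let $\chi:[0,1]\to\mathbb R$ be Lipschitz with $c_w|\chi|\le1$. Then $I(t)\circ\psi_{\chi(t)}^{-1}$ is the image component of a path with energy at most*

$$H(u,I)+\int_0^1\chi'\langle u,w\rangle_V+3\|w\|_V^2\chi'^2+4c_w|\chi|e\;dt.\tag{9}$$

*Proof.* The push-forward $v_r=(\psi_r)_*v$ solves $\partial_rv_r+w\cdot\nabla v_r=v_r\cdot\nabla w$. The $H^m$ energy estimate for this equation gives $\|v_r\|_V^2\le\exp(c_w|r|)\|v\|_V^2$. Also $\det\nabla\psi_r\le\exp(c_w|r|)$.

The new path has velocity $(\psi_\chi)_*(u+\chi'w)$ and source term $(D_uI)\circ\psi_\chi^{-1}$. Its density is therefore at most $(1+2c_w|\chi|)\hat e$, where

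$$\hat e=e+\chi'\langle u,w\rangle_V+\tfrac12\chi'^2\|w\|_V^2\le2e+\chi'^2\|w\|_V^2.$$

Integrating gives (9). ∎

**Lemma 3 (Almost minimizers).**

1. *If a path from $I_0$ to $I_1$ has energy at most $E+\delta$, then $\int_We\,dt\le2E|W|+2\delta$ for every interval $W$. Geodesics have $e=E$ almost everywhere.*
2. *The velocity of a geodesic is weakly continuous in $V$, and $\|u(t)-u(t')\|_\infty\le C_VE|t-t'|$ with $C_V$ depending only on $V$.*
3. *Let $u_n\to u$ in $L^2([0,1],V)$, where $u$ is the velocity of a geodesic. If $\tau_n\to0$ and $H_R(u_n)-E=o(\tau_n)$, then $\tau_n^{-1}\int_0^{\tau_n}\|u_n(t)-u(0)\|\,dt\to0$.*

*Proof.* 1. Reparametrize the path by the normalized integral of $\sqrt e+\eta$ and let $\eta\downarrow0$. This gives $E\le(\int\sqrt e)^2$. Hence $\int(\sqrt e-\sqrt E)^2\le\delta$, and both claims follow.

2. If $\chi(0)=\chi(1)=0$, the integral in (9) is nonnegative. Replacing $\chi$ by $\pm\theta\chi$ with $\theta\downarrow0$ gives $|\int\chi'\langle u,w\rangle_V|\le4c_wE\int|\chi|$. By duality $u$ is Lipschitz with values in $H^{m-1}\subset L^\infty$, with the stated constant. It is bounded in $V$ by item 1, hence weakly continuous.

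3. Fix a smooth $w$ and $\theta,\eta\in(0,\frac12)$. Write $\tau=\tau_n$, $\delta=H_R(u_n)-E$ and $p=\langle u_n-u(0),w\rangle_V$. Let $\chi(0)=0$ and $\chi'=-\theta\operatorname{sgn}p$ on $[0,\tau]$. Continue $\chi$ affinely to zero at $\tau+\eta$, and by zero afterwards. Since $\int\chi'=0$, Lemma 2 and item 1 give

$$\theta\int_0^\tau|p|\le\delta+\frac{\theta\tau}{\eta}\int_\tau^{\tau+\eta}|p|+C_w\theta\tau\Big(\theta+\frac{\theta\tau}{\eta}+\tau+\eta+\delta\Big).$$

Divide by $\theta\tau$ and let $n\to\infty$. By item 2, $\limsup\tau^{-1}\int_0^\tau|p|\le C_w'(\theta+\eta)$, so this limit is zero.

By item 1 the means of $\|u_n\|_V$ over $[0,\tau]$ are bounded. Since $V\subset L^2$ is compact, for each $\eta>0$ there are finitely many smooth $w_i$ with $\|v\|\le\eta\|v\|_V+\sum_i|\langle v,w_i\rangle_V|$ for all $v\in V$. Apply this to $v=u_n(t)-u(0)$. ∎

### 2.3 Outer Problem

We first deal with the nonconformity of the velocities.

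**Lemma 4 (Discrete velocities).** *There are linear maps $v\mapsto\tilde v$ from $(\mathcal P_h^1)^d$ to $V$, and $Q$ from $V$ to $(\mathcal P_h^1)^d$, such that*

$$\|\tilde v\|_V=\|v\|_{V_h},\qquad\|v-\tilde v\|+h\|v-\tilde v\|_\infty\lesssim h^2\|\tilde v\|_V,$$
$$\|Qw\|_{V_h}\le\|w\|_V,\qquad\|w-Qw\|_\infty\lesssim h\|w\|_V.$$

*Proof.* Let $R_h$ be the $a$-orthogonal projection onto $(\mathcal P_h^1)^d$, and put $T=A^{-1}$ and $T_h=R_hT$. Both $T$ and $T_h$ are contractions of $L^2$ and they differ by $O(h^2)$, so the same holds for their powers. Comparison with the nodal interpolant and an inverse inequality give $\|w-R_hw\|_\infty\lesssim h^{2-d/2}\|w\|_{H^2}$. Thus $T_h:L^2\to L^\infty$ is uniformly bounded, and for $d\le2$

$$\|w-R_hw\|_\infty\lesssim h\|w\|_V.$$

For $d=3$ this bound follows from $V\subset C^{1,1/2}$ and the interior estimate of Schatz and Wahlbin [11], which on the torus reads

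$$\|w-R_hw\|_\infty\lesssim|\log h|\inf_{w_h\in(\mathcal P^1_h)^d}\|w-w_h\|_\infty+\|w-R_hw\|.$$

Let $p=\lfloor m/2\rfloor$. From $T^p-T_h^p=(1-R_h)T^p+T_h(T^{p-1}-T_h^{p-1})$ we obtain $\|(T^p-T_h^p)f\|_\infty\lesssim h\|T^pf\|_V$.

Given $v$, put $f=A_h^pv$ and $\tilde v=T^pf$, so that $v=T_h^pf$. Both $\|\tilde v\|_V^2$ and $\|v\|_{V_h}^2$ equal $\|f\|^2$ for even $m$ and $a(f,f)$ for odd $m$. This proves the first line.

Given $w$, put $f=A^pw$. Let $Qw=T_h^pf$ for even $m$ and $Qw=T_h^pR_hf$ for odd $m$. The norm does not increase, because $A_h^pQw$ is the orthogonal projection of $f$ in the relevant inner product. For odd $m$ the additional error is $\|T_h^p(f-R_hf)\|_\infty\lesssim h\|f\|_{H^1}\lesssim h\|w\|_V$. ∎

**Remark 1.** With an inverse inequality, the lemma gives $\|\nabla v\|_\infty\lesssim\|v\|_{V_h}$. On these meshes the velocities therefore have the mesh-independent Lipschitz bound that was thought in [3] to be lost.

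For a discrete geodesic $(u_h,I_h)$ we now write

$$z_h=D_{u_h}I_h,\qquad\tilde z=z[\tilde u_h],\qquad g=(u_h-\tilde u_h)\cdot\nabla I_h,$$
$$\delta_h=\big(H_R(\tilde u_h)-E\big)+\sigma^{-2}\|z_h-\tilde z\|_{0,\Omega}^2.$$

Both terms of $\delta_h$ are nonnegative.

**Lemma 5 (Error identity).** *For any discrete data bounded in $L^2$,*

$$E_h-E=\delta_h+2\sigma^{-2}\big(\langle\tilde z,g\rangle_{0,\Omega}+b(\tilde z,I_h)\big).\tag{10}$$

*Moreover $\|I_h(t)\|\lesssim1$, $\|g(t)\|\lesssim\|\tilde u_h(t)\|_V$ and $\langle\tilde z,g\rangle_{0,\Omega}\to0$. The last quantity is $O(h)$ if $I_0,I_1$ are bounded.*

*Proof.* Identity (10) is (7) for the path $(\tilde u_h,I_h)$ and $y=z_h$. Zero velocity and linear interpolation of the data show that $E_h\lesssim1$, so $\tilde u_h$ is bounded in $L^2([0,1],V)$. By Lemma 4,

$$\|g\|\lesssim h\|\tilde u_h\|_V\|\nabla I_h\|\lesssim\|\tilde u_h\|_V\|I_h\|,\qquad\|g\|_1\lesssim h\|\tilde u_h\|_V\|I_h\|.\tag{11}$$

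Integrating $D_{\tilde u_h}I_h=z_h-g$ along the flow of $\tilde u_h$ and applying Gronwall's inequality bounds $\|I_h(t)\|$. So $g$ is bounded in $L^2(\Omega)$ and is $O(h)$ in $L^1(\Omega)$. For bounded images $\tilde z$ is uniformly bounded by Lemma 1, which gives $O(h)$. In general, split each image into a bounded part and a part that is small in $L^2$, and use the linearity of $\tilde z$ in the images. ∎

Next we build discrete competitors. Fix a smooth mollifier $\rho\ge0$ supported in the unit ball, and a geodesic $(u,I)$ with $z=D_uI$. Let $\kappa:[0,1]\to[h,1]$ be 1-Lipschitz. Let $\beta\in C^{1,1}([0,1])$ satisfy

$$\beta(0)=0,\quad\beta(1)=1,\quad0\le\beta'\le2,\quad|\beta''|\lesssim1/\kappa,\quad\textstyle\int|\beta''|\lesssim1.$$

The reparametrized geodesic has image $\check I=I\circ\beta$, velocity $v=\beta'\,u\circ\beta$ and source term $y=\beta'\,z\circ\beta$. Define

$$\varepsilon=(h^k\kappa)^{1/(k+1)}\in[h,\kappa],\qquad q=\mu(\varepsilon)/\kappa,\qquad J(t)=\rho_{\varepsilon(t)}*\check I(t).$$

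Let $v_h\in U_h$ interpolate $Qv$ at the times $nh$. Let $J_h=P_h\Pi J\in G_h$, where $\Pi$ is interpolation in time at $k+1$ equally spaced nodes per slab, endpoints included.

**Lemma 6 (Smeared paths).** *We have $\int\|v_h\|_{V_h}^2dt\le\int\|v\|_V^2dt+Ch$ and $\int\|v_h-v\|_\infty dt\lesssim h$. For almost every $t$,*

$$\|D_{v_h}J_h-y\|+\|\nabla(J_h-J)\|\lesssim q,\qquad h\|\nabla J_h\|\lesssim\mu(h).$$

*Proof. The velocity.* By Lemma 3, $\frac12\|u(t)\|_V^2\le p(t):=E-\sigma^{-2}\int_\omega\lambda^2/\Phi_t$ for all $t$, with equality almost everywhere. The function $p$ is Lipschitz. By convexity, $\int\frac12\|v_h\|_{V_h}^2$ is at most the trapezoidal sum of $\beta'^2\,p\circ\beta$. This function has bounded total variation, which gives the first claim.

From now on we work on one slab, starting at $t_n$. There $\kappa$, $\varepsilon$ and $q$ vary by bounded factors. With $\bar v=v(t_n)$, Lemmas 3 and 4 give

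$$\|v-\bar v\|_\infty+\|v_h-v\|_\infty\lesssim h+\int_{t_n}^{t_n+h}|\beta''|\lesssim h/\kappa.\tag{12}$$

Summing over the slabs gives the second claim.

*The mollified image.* We use the commutator of Friedrichs and of DiPerna and Lions [7]. Let $\partial^j$ be any spatial derivative of order $j\ge0$, and let $r=\partial^j\rho_\varepsilon$. Convolving the equation $D_v\check I=y$ with $r$ gives

$$D_v\partial^jJ=r*y+\varepsilon'(\partial_\varepsilon r)*\check I-\int\operatorname{div}_{x'}\big[(v(x)-v(x'))\,r(x-x')\big]\check I(x')\,dx'.$$

The last two kernels have zero integral, and so does $r$ when $j\ge1$. Also $v$ is uniformly Lipschitz in space and $|\varepsilon'|\le\varepsilon/\kappa$. Hence (4) and Lemma 1 give, for $1\le j\le k+1$,

$$\|D_vJ-y\|\lesssim q,\qquad\|D_v\partial^jJ\|\lesssim\varepsilon^{-j}q,\qquad\|\partial^jJ\|\lesssim\varepsilon^{-j}\mu(\varepsilon).\tag{13}$$

Since $h^k\varepsilon^{-k-1}=1/\kappa$, it follows that $h^k(|J|_{H^{k+1}}+|\partial_tJ|_{H^k})\lesssim q$. So the space-time gradient of $J-P_hJ$ has $L^2$ norm $O(q)$.

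*Interpolation in time.* Let $a_j=\nabla^jJ[\bar v,\dots,\bar v]$ be the $j$th spatial differential of $J$ evaluated on $\bar v$. By (12) and (13),

$$\|\partial_ta_j+a_{j+1}\|\lesssim h^{-j}q\quad(1\le j\le k),\qquad\|a_{k+1}\|\lesssim h^{-k}q.$$

By downward induction, $a_j$ is within $O(h^{1-j}q)$ of an $L^2$-valued polynomial in $t$ of degree $k-j$.

Next, $\|\partial_tJ+a_1-y\|\lesssim q$ by (12) and (13). From (3) and (5) we get $\|y(t)-y(t_n)\|\lesssim\mu(h)/\kappa\le q$. So $\partial_tJ$ is within $O(q)$ of a polynomial of degree $k-1$. Consequently

$$h^{-1}\|J-\Pi J\|+\|\partial_t(J-\Pi J)\|\lesssim q.$$

By an inverse inequality, the space-time gradient of $P_h(J-\Pi J)$ is $O(q)$ in $L^2$. The same then holds for $J-J_h$.

Finally, $\|\nabla J_h\|\lesssim\mu(\varepsilon)/\varepsilon\lesssim\mu(h)/h$. By (12), $\|(v_h-v)\cdot\nabla J_h\|\lesssim q$. Together with (13) this completes the proof. ∎

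**Proposition 1 (Waiting at the endpoints).** *If $\tau\le1/8$ is a positive multiple of $h$, then*

$$E_h-E\lesssim\tau+\mu(h)+\int_\tau^1\mu\big((h^kt)^{1/(k+1)}\big)^2\,\frac{dt}{t^2},\tag{14}$$

*with a constant independent of $\tau$.*

*Proof.* Take $\kappa=\tau+\min(t,1-t)$. Let $\beta'$ vanish on $[0,\tau]\cup[1-\tau,1]$, equal $(1-3\tau)^{-1}$ on $[2\tau,1-2\tau]$, and be affine in between. Correct the end values by setting

$$\hat J_h=J_h+\Big(1-\frac t\tau\Big)_+\big(I_0^h-J_h(0)\big)+\Big(1-\frac{1-t}\tau\Big)_+\big(I_1^h-J_h(1)\big).$$

The corrections are supported where $v=v_h=0$, and $\|I_j^h-J_h(j)\|\lesssim\mu(\varepsilon(j))$. So $y_h=D_{v_h}\hat J_h$ still satisfies $\|y_h-y\|\lesssim q$.

Let $\zeta=z\circ\beta$. Then $\|y-\zeta\|_{0,\Omega}^2\lesssim\tau$ and $\|\zeta\|_{0,\Omega}^2\ge(1-3\tau)\|z\|_{0,\Omega}^2$. The flow of $v$ is $\varphi_{\beta(t)}$, so the computation (8) applies to $\zeta$ and $D_v$. With Lemma 6 it gives

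$$\langle\zeta,y_h\rangle_{0,\Omega}=\|z\|_{0,\Omega}^2+b(z,\hat J_h)+\langle\zeta,(v_h-v)\cdot\nabla J_h\rangle_{0,\Omega}=\|z\|_{0,\Omega}^2+O(\mu(h)).$$

Therefore

$$\begin{aligned}\|y_h\|_{0,\Omega}^2&=\|y_h-\zeta\|_{0,\Omega}^2+2\langle\zeta,y_h\rangle_{0,\Omega}-\|\zeta\|_{0,\Omega}^2\\&\le\|z\|_{0,\Omega}^2+C\Big(\tau+\mu(h)+\int_0^1q^2\,dt\Big).\end{aligned}$$

The kinetic energy of $v_h$ exceeds that of $u$ by $O(\tau)$. Testing (2) with $(v_h,\hat J_h)$ proves (14). ∎

**Theorem 1 (Convergence).** *Under Assumption 1, $E_h\to E$. Every sequence of discrete geodesics with $h\to0$ has a subsequence along which, for some geodesic $(u,I)$,*

$$u_h\to u\ \text{ in }L^2([0,1],L^\infty),\qquad I_h\to I\ \text{ in }C([0,1],L^2),\qquad D_{u_h}I_h\to D_uI\ \text{ in }L^2(\Omega).$$

*Along it, $\tilde u_h\to u$ in $L^2([0,1],V)$.*

*Proof.* Letting $h\to0$ and then $\tau\to0$ in (14) gives $\limsup E_h\le E$. Since $|b(\tilde z,I_h)|\lesssim\mu(h)$, Lemma 5 gives $E_h\to E$ and $\delta_h\to0$. So $\tilde u_h$ is a minimizing sequence of $H_R$, and Lemmas 1 and 4 give the convergence of $\tilde u_h$, $u_h$ and $z_h$.

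Let $\tilde I=I[\tilde u_h]$. For $f\in H^1$, an inverse inequality applied to $I_h-P_hf$ gives $h\|\nabla I_h\|\lesssim\|I_h-f\|+h\|f\|_{H^1}$. Hence $h\|\nabla I_h\|\lesssim\|I_h-\tilde I\|+\mu(h)$. Insert this into (11) and apply Gronwall's inequality to $D_{\tilde u_h}(I_h-\tilde I)=z_h-\tilde z-g$. We obtain $\sup_t\|I_h-\tilde I\|\lesssim\delta_h^{1/2}+\mu(h)$, and $\tilde I\to I$ by Lemma 1. ∎

**Theorem 2 (Rate).** *Under Assumption 1, let $I_0,I_1\in L^\infty\cap B^s_{2,\infty}$ with $0<s<1$. Then*

$$|E_h-E|+\delta_h\lesssim\tau_h:=h^{ks/(k+1-s)}.$$

*Proof.* Note that

$$(h^k\tau_h)^{s/(k+1)}=\tau_h,\qquad h\le h^s=o(\tau_h).\tag{15}$$

As $2s<k+1$, the integral in (14) is $O\big((h^k\tau)^{2s/(k+1)}/\tau\big)$. Choosing $\tau$ comparable to $\tau_h$ gives $E_h-E\lesssim\tau_h$. Lemma 5 gives

$$E_h-E=\delta_h+O(h^s),\tag{16}$$

and the result follows since $\delta_h\ge0$. ∎

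**Theorem 3 (Blurred data).** *Let $I_0,I_1\in BV\cap L^\infty$ and $\ell=h^{k/(k+1)}$. Replace item 3 of Assumption 1 by $I_j^h=P_h(\rho_\ell*I_j)$. Then $|E_h-E|\lesssim h^{k/(k+1)}$, where $E$ is still the energy for the unblurred images.*

*Proof.* Suppose that $f$ is bounded and $\mu_f(h)\lesssim h^{1/2}$. Then

$$|\langle f,I_j^h-I_j\rangle|\le\|f\|_\infty\|\rho_\ell*I_j-I_j\|_1+\|f-P_hf\|\,\|(1-P_h)(\rho_\ell*I_j)\|\lesssim\ell.$$

By Lemma 1 this applies to $\tilde z(j)$ and $z(j)$. So (10) gives $E_h-E\ge-C\ell$.

For the converse, use Lemma 6 with $\beta(t)=t$ and $\kappa=1$. Then $v=u$, $\varepsilon=\ell$, $q^2\lesssim\ell$ and $J_h(j)=I_j^h$. As $I(t)$ is bounded in $BV$, we have $\|\nabla J_h\|_1\le\|\nabla J\|_1+Cq\lesssim1$. Hence $|\langle z,(v_h-u)\cdot\nabla J_h\rangle_{0,\Omega}|\lesssim h$. Identity (7) for the path $(u,J_h)$ and $y=D_{v_h}J_h$ now gives $E_h\le E+C\ell$. ∎

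## 3 Sharpness of the Rate

In this section Assumption 1 and the hypotheses of Theorem 2 hold. For a vector field $w$ and a map $\psi$, write

$$\Delta_wf(x)=\sum_{i=0}^{k+1}(-1)^{k+1-i}\binom{k+1}{i}f(x+iw(x)),\qquad S_\psi f=f\circ\psi.$$

We say that $w\in V$ *displaces* $f$ if

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-s}\|\Delta_{\varepsilon w}f\|>0.\tag{17}$$

### 3.1 The Boundary Layer

The lower bound rests on the following fact. If a finite element function stays close to the finite element space when moved by a fraction of a cell, then it is close to a polynomial in the direction of motion. No condition on the angles between that direction and the mesh is needed.

**Lemma 7 (Moving across the mesh).** *There is $c_0>0$, independent of $h$, with the following property. Let $\psi=\mathrm{id}+\xi$, where $\|\xi\|_\infty\le c_0h$ and $\xi$ has Lipschitz constant $L\le\frac12$. Then for all $f,f'\in\mathcal P_h^k$,*

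$$\|(S_\psi-1)^{k+1}f\|\lesssim\|f\circ\psi-f'\|+L\|f\|.$$

*Proof.* First let $\xi$ be constant. For a simplex $K$, let $f_K$ and $f'_K$ be the polynomials that agree with $f$ and $f'$ on $K$, and put $r_K=\|f(\cdot+\xi)-f'\|_{L^2(K)}$.

For small $c_0$, the set $K\cap(K-\xi)$ contains a ball of radius comparable to $h$. On this ball $f(\cdot+\xi)-f'$ equals the polynomial $f_K(\cdot+\xi)-f'_K$. That polynomial therefore has norm $O(r_K)$ on all of $K$, and so

$$\|f(\cdot+\xi)-f_K(\cdot+\xi)\|_{L^2(K)}\lesssim r_K.\tag{18}$$

Let $F$ be a facet not parallel to $\xi$, with $\xi$ pointing from the simplex $K^-$ into $K^+$, and put $p_F=f_{K^+}-f_{K^-}$. Let $F'$ be $F$ shrunk by the factor $\frac12$ about its barycentre. For small $c_0$ we have $F'+(-1,0)\xi\subset K^-$ and $F'+(0,1)\xi\subset K^+$. By (18), $p_F$ has norm $O(r_{K^-})$ on $F'+(0,1)\xi$.

The pair of prisms $F'+(0,1)\xi$ and $F+(0,k+1)\xi$ is an affine image of one fixed pair. Equivalence of norms on polynomials thus gives

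$$\|p_F\|_{L^2(F+(0,k+1)\xi)}\lesssim r_{K^-},$$

however thin the prisms are.

For almost every $x\in K$ and each $i\le k+1$, the segment $[x,x+i\xi]$ meets facets only transversally and at their interior points. The difference $f(x+i\xi)-f_K(x+i\xi)$ is the sum of $p_F(x+i\xi)$ over the facets crossed, and $x+i\xi\in F+(0,k+1)\xi$ for each of them. Since $\Delta_\xi f_K=0$, we conclude that

$$\|\Delta_\xi f\|_{L^2(K)}\lesssim\|f(\cdot+\xi)-f'\|_{L^2(\hat K)},\tag{19}$$

where $\hat K$ is the union of the simplices touching $K$.

For variable $\xi$, apply (19) with the value $\xi_K$ at a point of $K$. On $\hat K$ we have $|\psi^i(x)-x-i\xi_K|\lesssim Lh$ for $i\le k+1$. By an inverse inequality, replacing $x+i\xi_K$ by $\psi^i(x)$ changes either side of (19) by at most $CL$ times the $L^2$ norm of $f$ on the simplices touching $\hat K$. Now square and sum over $K$. ∎

**Proposition 2 (Boundary layer).** *If $w\in V$ displaces $I_0$, then any discrete geodesics satisfy*

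$$\liminf_{h\to0}\frac1{\tau_h}\int_0^{\tau_h}\|\tilde u_h(t)-w\|\,dt>0.$$

*Proof.* Suppose that this quantity tends to zero along a subsequence. Write $\tau=\tau_h$, and let $\varphi$ and $e$ be the flow and energy density of the path $(\tilde u_h,I_h)$. Its source term is $\tilde z+(z_h-\tilde z)-g$. By Lemma 3(1) applied to $(\tilde u_h,I[\tilde u_h])$, Lemma 5 and Theorem 2,

$$\int_0^\tau e\,dt\lesssim\tau+\delta_h\lesssim\tau.\tag{20}$$

Fix $\theta\in(0,1)$. Below, $C$ and $c$ are independent of $\theta$, and $o(\cdot)$ refers to $h\to0$ with $\theta$ fixed.

*Choice of a time window.* Let $\eta=c_0h/(1+\|w\|_\infty)$. Pack $[0,\theta\tau]$ with disjoint intervals of length $\eta$; their number tends to infinity. By Chebyshev's inequality one of them, $W=[t,t+\eta]$, satisfies both

$$\int_We\le C\eta/\theta,\qquad\int_W\|\tilde u_h-w\|=o(\eta).$$

The inequality $\|\cdot\|_\infty^2\lesssim\|\cdot\|\,\|\cdot\|_V$ then gives $\int_W\|\tilde u_h-w\|_\infty=o(\eta)$. Put $\phi=\varphi_{t+\eta}$ and $\psi=\phi\circ\varphi_t^{-1}=\mathrm{id}+\xi$. Integrating the flow over $W$ yields

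$$\|\xi-\eta w\|_\infty=o(h),\qquad\operatorname{Lip}(\xi)\le C\theta^{-1/2}h.\tag{21}$$

Let $f=I_h(t+\eta)$ and $f'=I_h(t)$. Both lie in $\mathcal P_h^k$, because the mesh is extruded. Moreover $\|f\circ\psi-f'\|\le C\int_W\sqrt e\le C\theta^{-1/2}h$. Lemma 7 gives

$$\|(S_\psi-1)^{k+1}f\|\le C\theta^{-1/2}h.$$

*Passing to a longer scale.* Let $N=\lceil(\theta h^k\tau)^{1/(k+1)}/\eta\rceil$ and $\varepsilon=N\eta$. Then $N\to\infty$ and $\varepsilon\to0$, and by (15)

$$N^{k+1}h\le C\theta\tau,\qquad\varepsilon^s=(1+o(1))\,\theta^{s/(k+1)}\tau.$$

By (21), the operators $S_\psi^i$ with $i\le(k+1)N$ have norm at most $2$ on $L^2$ for small $h$. Factorizing $S_\psi^N-1=(1+S_\psi+\dots+S_\psi^{N-1})(S_\psi-1)$ gives

$$\|(S_\psi^N-1)^{k+1}f\|\le CN^{k+1}\theta^{-1/2}h\le C\theta^{1/2}\tau.$$

*Comparison with the template.* By (20),

$$\|f\circ\phi-I_0\|\le Ch^s+C\int_0^{\theta\tau}\sqrt e\le C\theta^{1/2}\tau+o(\tau).$$

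With $\Psi=\phi^{-1}\circ\psi^N\circ\phi$ it follows that $\|(S_\Psi-1)^{k+1}I_0\|\le C\theta^{1/2}\tau+o(\tau)$.

By (20), $\phi^{\pm1}\to\mathrm{id}$ in $C^1$. Together with (21), this gives $\Psi^i=\mathrm{id}+i\varepsilon w+o(\varepsilon)$ uniformly for $i\le k+1$. By (3), we may replace $(S_\Psi-1)^{k+1}I_0$ by $\Delta_{\varepsilon w}I_0$ at a cost $o(\varepsilon^s)$. Use (17), divide by $\tau$ and let $h\to0$ to obtain

$$c\,\theta^{s/(k+1)}\le C\,\theta^{1/2}.$$

Since $s/(k+1)<1/2$, this is false for small $\theta$. ∎

**Theorem 4 (Lower bound).** *Under the hypotheses of Theorem 2, suppose that for every geodesic $(u,I)$, either $u(0)$ displaces $I_0$ or $-u(1)$ displaces $I_1$. Then $\tau_h\lesssim E_h-E\lesssim\tau_h$. Moreover, for every geodesic and any discrete geodesics,*

$$\liminf_{h\to0}\ \sup_t\|u_h(t)-u(t)\|>0,\qquad\liminf_{h\to0}\ \tau_h^{-1}\|u_h-u\|_{0,\Omega}^2>0.\tag{22}$$

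*Proof.* If the lower bound fails, then $\delta_h=o(\tau_h)$ along a subsequence, by (15) and (16). By Theorem 1 we may assume that $\tilde u_h\to u$ in $L^2([0,1],V)$ for some geodesic. Both (1) and (2) are invariant under time reversal, so we may also assume that $u(0)$ displaces $I_0$. Lemma 3(3) now contradicts Proposition 2.

For (22), again assume that $u(0)$ displaces $I_0$. The means of $\|u_h-\tilde u_h\|$ and $\|u-u(0)\|$ over $[0,\tau_h]$ tend to zero, by Lemma 4, (20) and Lemma 3(2). By Proposition 2, the mean of $\|u_h-u\|$ over $[0,\tau_h]$ is therefore bounded below. This implies both claims. ∎

### 3.2 Binary Images

We now take $s=1/2$ and show that the hypothesis of Theorem 4 is automatic for binary images. For $f\in BV$, let $\Sigma_f$ be its jump set, with normal $\nu$. We use the slicing theorem [1, Section 3.11]: on almost every line in a given direction, $f$ restricts to a $BV$ function whose jumps are the points of $\Sigma_f$ on that line, and the variations of these restrictions are integrable over the lines.

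**Lemma 8 (Edges).** *Let $f\in BV\cap L^\infty$ and $w\in V$. If $w\cdot\nu\ne0$ on a subset of $\Sigma_f$ of positive $\mathcal H^{d-1}$ measure, then $w$ displaces $f$ with $s=1/2$.*

*Proof.* The flow of $w$ satisfies $\psi_{i\varepsilon}=\mathrm{id}+i\varepsilon w+O(\varepsilon^2)$. By (3), we may replace $\Delta_{\varepsilon w}f$ by $(S_{\psi_\varepsilon}-1)^{k+1}f$ at a cost $O(\varepsilon)$.

Choose a $C^1$ flow box meeting the given subset in positive measure. In its coordinates the flow is a translation and $f$ is still $BV$. By slicing and the area formula, a set of flow lines of positive measure carries a jump. Consider such a line, with a jump of size $j$ at $x_0$. On $(x_0-\varepsilon,x_0)$, the difference of order $k+1$ and step $\varepsilon$ has modulus $|j|+o(1)$ uniformly. Its squared integral along the line is thus at least $\varepsilon(j^2+o(1))$. Fatou's lemma gives (17). ∎

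**Corollary 1 (The inner problem alone does not converge).** *Let $I_0,I_1\in BV\cap L^\infty$ and $u\in C([0,1],V)$, and suppose that $I_0$ and $u(0)$ satisfy the hypothesis of Lemma 8. Then any $I_h\in G_h$ with $I_h(0)=I_0^h$ satisfy $\liminf_{h\to0}\|D_u(I_h-I[u])\|_{0,\Omega}>0$.*

*Proof.* Take $w=u(0)$ and $\eta$ as in the proof of Proposition 2. If the claim fails, then $\int_0^\eta\|D_uI_h\|\,dt=o(h^{1/2})$ along a subsequence. Repeat that proof with $W=[0,\eta]$, $\psi=\phi=\varphi_\eta$ and $N$ fixed. Lemma 7 now gives $\|(S_\psi-1)^{k+1}f\|=o(h^{1/2})$, while $\|f\circ\phi-I_0\|\le Ch^{1/2}$. Hence $c(Nh)^{1/2}\le Ch^{1/2}+o(h^{1/2})$ with $c,C$ independent of $N$. This is false for large $N$. ∎

**Theorem 5 (Exact rate for binary images).** *Under Assumption 1, let $I_0\neq I_1$ be nonconstant indicator functions of sets of finite perimeter. Then there are $c,C>0$ such that, for small $h$,*

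$$c\,h^{k/(2k+1)}\le E_h-E\le C\,h^{k/(2k+1)}.$$

*Moreover (22) holds with $\tau_h=h^{k/(2k+1)}$.*

*Proof.* By Theorem 4 and Lemma 8, it suffices to exclude a geodesic with $u(j)\cdot\nu=0$ almost everywhere on $\Sigma_{I_j}$ for both $j=0,1$. Suppose that there is one, and let $M=|I_1\circ\varphi_1-I_0|$. This is the indicator function of a set of finite perimeter.

*A one-sided optimality condition.* Let $w$ be smooth with flow $\psi_r$, and let $r>0$ be small. Consider the inner solution with velocity $u$ from $I_0\circ\psi_r$ to $I_1$. Its energy density is bounded. Since the images are binary, (6) shows that its energy is $E+\sigma^{-2}G(r)$, where

$$G(r)=\int_\omega|I_0\circ\psi_r-I_0|\,\frac{1-2M}{\gamma_1}\,dx.$$

Apply Lemma 2 with $\chi(t)=r(1-t/\sqrt r)_+$. The resulting path runs from $I_0$ to $I_1$, so

$$0\le\sigma^{-2}G(r)-\sqrt r\int_0^{\sqrt r}\langle u,w\rangle_V\,dt+O(r^{3/2}).$$

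By the weak continuity of $u$,

$$\sigma^2\langle u(0),w\rangle_V\le\liminf_{r\downarrow0}G(r)/r.\tag{23}$$

*The initial velocity vanishes.* Integrating along the flow for mollifications of $I_0$ and passing to the limit gives

$$\|I_0\circ\psi_r-I_0\|_1\le r\exp(r\|\operatorname{div}w\|_\infty)\int_{\Sigma_{I_0}}|w\cdot\nu|\,d\mathcal H^{d-1}.$$

So (23) yields $\langle u(0),w\rangle_V\le C\int_{\Sigma_{I_0}}|w\cdot\nu|\,d\mathcal H^{d-1}$, with $C$ independent of $w$. Letting $w\to u(0)$ in $V$ shows that $u(0)=0$.

*The mismatch vanishes.* In (23) take $w=\pm\phi\,\mathbf e_i$, where $\phi\ge0$ is smooth and $\mathbf e_i$ is a coordinate vector. The flow preserves the lines parallel to $\mathbf e_i$. On almost every such line, $I_0$ and $M$ are step functions. There $I_0\circ\psi_r$ differs from $I_0$, for small $r$, exactly on an interval of length $r\phi(x)+o(r)$ on one side of each jump $x$ of $I_0$. The number of jumps is integrable over the lines, so dominated convergence gives

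$$0\le\int_{\text{lines}}\ \sum_{x\text{ jump of }I_0}\phi(x)\,\frac{1-2M(x\mp0)}{\gamma_1(x)}.$$

As $\phi\ge0$ is arbitrary and $M\in\{0,1\}$, on almost every line $M$ vanishes on both sides of every jump of $I_0$.

This has two consequences. First, $M\not\equiv1$, because $I_0$ is nonconstant. Second, the rectifiable set $\Sigma_M\cap\Sigma_{I_0}$ misses almost every line in each coordinate direction, so it is $\mathcal H^{d-1}$-null by the area formula.

Apply the same arguments to the reversed geodesic and pull back by the $C^1$ diffeomorphism $\varphi_1$. This shows that $\Sigma_M\cap\Sigma_{I_1\circ\varphi_1}$ is null too. But $\Sigma_M\subset\Sigma_{I_0}\cup\Sigma_{I_1\circ\varphi_1}$ up to a null set. So $M$ is an indicator function with zero perimeter, hence constant, hence zero.

*Contradiction.* Now $z[u]=0$, so $\frac12\|u\|_V^2=E$ almost everywhere, and $E>0$ because $I_0\ne I_1$. Replace $u$ by zero on $[0,\eta]$. This saves kinetic energy $E\eta$ and changes the final map to $\varphi_1\circ\varphi_\eta^{-1}$. Since $u(0)=0$, Lemma 3(2) gives $\|\varphi_\eta-\mathrm{id}\|_\infty\lesssim\eta^2$. By (3), the last term of (6) becomes at most

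$$C\|I_0\circ\varphi_\eta^{-1}-I_0\|^2\lesssim\mu(\eta^2)^2\lesssim\eta^2.$$

For small $\eta$ the total energy is less than $E$, which is impossible. ∎

### 3.3 Examples of Every Smoothness

**Theorem 6 (Optimality of the exponent).** *Let $0<s<1$ and*

$$I_0(x)=\sum_{i=1}^d\sum_{n\ge0}2^{-ns}\cos(2^{n+1}\pi x_i),\qquad I_1=I_0(\cdot-a).$$

*Under Assumption 1, if $a\ne0$ is small enough, then $\tau_h\lesssim E_h-E\lesssim\tau_h$.*

*Proof.* The Weierstrass function $I_0$ lies in $C^s$, so Theorem 2 applies. We verify the hypothesis of Theorem 4.

On a dyadic cube $B$, all but finitely many modes of $I_0$ are orthogonal, and so are their differences. Given a small vector $y$, choose $i$ with $|y_i|$ maximal and $n$ with $2^n|y_i|\in[\frac14,\frac12]$. Each difference with step $y$ multiplies the amplitude of that mode by at least one. The finitely many low modes contribute $O(|y|)$. So for small $y$ the root mean square of $\Delta_yI_0$ over $B$ is at least $c|y|^s$, with $c$ independent of $B$. In the same way, $\|I_1-I_0\|\ge c|a|^s$.

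Let $w\in V$ be nonzero, and choose a small dyadic cube on which $w$ is close to a vector $\bar w\neq0$. There $|\Delta_{\varepsilon w}I_0-\Delta_{\varepsilon\bar w}I_0|\lesssim\varepsilon^s|w-\bar w|^s$, which is small compared with $\varepsilon^s|\bar w|^s$. Hence every nonzero $w$ displaces $I_0$.

It remains to show that every geodesic has $u(0)\ne0$. The constant velocity $a$ gives $E\le\frac12|a|^2$. If $u(0)=0$, then Lemma 3(2) gives $\|\varphi_1-\mathrm{id}\|_\infty\le C|a|^2$, and so $\|I_1\circ\varphi_1-I_0\|\ge c|a|^s-C|a|^{2s}$. By (6), $E\ge c'|a|^{2s}$ for small $a$, with $c'>0$ independent of $a$. This contradicts $E\le\frac12|a|^2$. ∎

## 4 Summary

On extruded periodic meshes, fully discrete space-time metamorphosis converges for all square-integrable images, even though its inner problem can fail to converge in the energy semi-norm. The optimization over the velocity repairs this failure at the price of a boundary layer in time. For distinct nonconstant binary images of finite perimeter, the layer fixes the energy error at order $h^{k/(2k+1)}$ and leaves an error of order one in the velocity near an endpoint. For such images, linear elements with blurred data have a better order than elements of any degree with projected data.

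Several questions remain. Our theorems concern global minimizers and do not say which critical point a descent method finds. We have not shown that the rate in Theorem 3 is optimal. An upper bound on the rate at which the geodesics themselves converge would need a nondegeneracy hypothesis. Finally, both the waiting construction and the lower bound use the extruded structure of the mesh. On an unstructured space-time mesh even a stationary edge crosses facets, and convergence for unblurred data is open in that setting.
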